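\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\ARC}{\mathrm{ARC_qK}}
\newcommand{\SSARC}{\mathrm{SSARC_qK}}
\newcommand{\R}{\mathbb{R}}

\title{The price of bypassing the hard case\\ in scalable adaptive cubic regularization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The cubic regularization method $\ARC$ and its extension $\SSARC$ to equality constraints run truncated conjugate gradients on a preset list of shifted Newton systems, and discard every shift that meets negative curvature. This removes all treatment of the hard case. We show that it also removes essentially the whole worst-case advantage of cubic regularization over steepest descent. With the tightest admissible residual tolerance, for which an $O(\epsilon^{-3/2})$ bound has been stated for $\ARC$, both methods need $\Omega(\epsilon^{-2})$ iterations on a problem with three free variables. With any other admissible tolerance they need $\Omega(\epsilon^{-2}/\log^5(1/\epsilon))$ iterations, and $\Omega(\epsilon^{-2+\delta})$ in a dimension depending only on $\delta>0$. Refining the grid of shifts or extending it towards zero does not help. The examples rest on an exact two-cycle of truncated conjugate gradients, built from Chebyshev polynomials. For unconstrained problems, and for affine constraints with a feasible start, we also prove an $O(\epsilon^{-2})$ upper bound, so the exponent $2$ is exact.
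\end{abstract}

\section{Introduction}\label{sec1}

Cubic regularization finds a point with gradient norm at most $\epsilon$ in $O(\epsilon^{-3/2})$ iterations when the Hessian is Lipschitz continuous \cite{NP,CGT11}. This order is optimal \cite{CDHS}, whereas steepest descent and Newton's method can need essentially $\epsilon^{-2}$ iterations \cite{CGT10,CGT17}. The gain requires a more elaborate subproblem. In particular, a solver must deal with the hard case, in which the gradient is orthogonal, or nearly so, to the leftmost eigenspace of the Hessian (see, e.g., \cite{MS,CD}).

Dussault, Migot and Orban \cite{DO,DMO} avoid this work in their method $\ARC$. They fix a list of shifts in advance, treat all the shifted Newton systems by the multi-shift conjugate gradient (CG) method of \cite{FM}, drop the shifts that meet negative curvature, and choose among the remaining steps. Pei et al.\ \cite{Pei} use the same device for the horizontal step of their equality constrained method $\SSARC$. The accuracy of CG is governed by an exponent $\zeta\in(0,1]$, equal to $0.5$ in the experiments of \cite{DO} and $0.01$ in those of \cite{Pei}. The bounds stated for $\ARC$ are $O(\epsilon^{-3/2})$ for $\zeta=1$ and $O(\epsilon^{-3/(1+\zeta)})$ in general \cite[Theorem 2.4 and Corollary 2.1]{DO}. They assume that the chosen shift is comparable to the length of the step, a property that the implementation is taken to have.

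Other methods based on shifted Newton systems reach the order $\epsilon^{-3/2}$, in some cases up to a logarithm, by moving along the negative curvature that they find (see, e.g., \cite{ROW,GJT,Zhou}). When negative curvature is simply absorbed into the shift, an $O(\epsilon^{-2})$ bound is known \cite{UY}. A sharp $\epsilon^{-2}$ term also appears in a recent analysis of quadratic regularization with one adaptive shift \cite{RMO}. None of these results covers a method that inspects a whole grid of shifts and sees negative curvature only through truncated CG.

We therefore ask what bypassing the hard case costs. The answer is that the worst-case exponent becomes $2$, for every $\zeta$. For each $d\ge1$ we construct a problem with $2d+1$ free variables that needs at least a constant times
\[
d^{-5}\,\epsilon^{-2+(1-\zeta)/(d+2)}
\]
iterations, and we prove an $O(\epsilon^{-2})$ upper bound. The theorems of \cite{DO} are not contradicted as conditional statements, but the algorithm does not enforce their hypothesis. A smallest shift $\lambda_0$ trivially costs about $\lambda_0\epsilon^{-2}$ iterations on a linear function, which is harmless when $\lambda_0\le\sqrt\epsilon$. Our lower bound does not depend on $\lambda_0$.

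The exact hard case does not produce such an example, because CG then never sees the negative eigenvalue. The gradient component along that eigenvalue must be large enough to disable every small shift. After the step it must also be small enough to be cancelled by a Taylor remainder. We reconcile these demands by making one shift converge after $d$ CG steps, while no smaller shift converges within $2d$ steps, and by making this situation repeat exactly. The cycle is related to the two-cycles of restarted CG \cite{Akaike,Forsythe,CST}. In those the residual shrinks, whereas here the gradient keeps its norm. We also use the relation between peaks of CG residuals and plateaus of minimal residuals \cite{CGr}, and the technique of prescribing the iterates and then interpolating an objective \cite{CGT10}.

Section \ref{sec2} describes the algorithm. Section \ref{sec3} constructs the cycle and proves the lower and upper bounds. Section \ref{sec4} discusses their scope.

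We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\|Q\|_{\mathcal I}$ for the maximum of $|Q|$ on an interval $\mathcal I$. Arithmetic is exact.

\section{Description of the algorithm}\label{sec2}

Suppose that $\SSARC$ is applied, with exact Hessians, to a problem with affine equality constraints and a feasible starting point. Its vertical steps vanish, its iterates stay feasible, and its merit function equals the objective. In orthonormal coordinates on the feasible set it is therefore $\ARC$ applied to
\begin{equation}\label{prob}
\underset{x\in\R^n}{\rm minimize}\ \ f(x),
\end{equation}
where $n$ is the number of free variables. Every problem \eqref{prob} arises in this way, so lower bounds for \eqref{prob} apply to both methods.

Fix shifts $0<\lambda_0<\dots<\lambda_m$ and constants $\xi>0$ and $0<\zeta\le1$. At a point with gradient $g\ne0$ and Hessian $H$, CG is applied to $(H+\lambda I)u=-g$ for each shift $\lambda$, starting from zero. It stops at the first iterate with
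\begin{equation}\label{stop}
\|g+(H+\lambda I)u\|\le\xi\min\{\|g\|,\|u\|\}^{1+\zeta}.
\end{equation}
In that event we say that $\lambda$ \emph{survives}, and we call the iterate $u(\lambda)$. If CG first meets a direction of nonpositive curvature of $H+\lambda I$, then $\lambda$ is \emph{discarded}. A trial step $u$ is judged by
\[
\rho=\frac{f(x)-f(x+u)}{\Delta q(u)},\qquad \Delta q(u):=-g^Tu-\tfrac12u^THu .
\]

\medskip
\noindent\textbf{Algorithm 1} (\cite[Algorithm 4.1]{DO}, \cite[Algorithm 2]{Pei}).
Choose $x_0$, $0<\beta_0\le\beta_{\max}\le\infty$, $0<\eta_1<\eta_2<1$ and $0<\gamma_1<1<\gamma_2$. Set $\beta=\beta_0$. For $k=0,1,\dots$:
\begin{enumerate}
\item Stop if $g_k:=\nabla f(x_k)$ satisfies $\|g_k\|\le\epsilon$.
\item Run CG for all shifts, with $g=g_k$ and $H=\nabla^2f(x_k)$.
\item Choose a surviving shift $\lambda$ that minimizes $\big|\beta\lambda-\|u(\lambda)\|\big|$.
\item Compute $\rho$ for $u(\lambda)$. If $\rho<\eta_1$, move to the first larger surviving shift $\lambda$ with $\|u(\lambda)\|/\lambda\le\gamma_1\beta$, set $\beta=\|u(\lambda)\|/\lambda$, and repeat this step.
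\item Set $x_{k+1}=x_k+u(\lambda)$. If $\rho>\eta_2$, replace $\beta$ by $\min\{\gamma_2\beta,\beta_{\max}\}$.
\end{enumerate}

We denote by $N(\epsilon)$ the index at which the algorithm stops. The analyses in \cite{DO,Pei} assume that, for a fixed $t\ge1$, the chosen shift satisfies
\begin{equation}\label{coupling}
\frac1t\,\frac{\|u(\lambda)\|}{\beta}\le\lambda\le t\,\frac{\|u(\lambda)\|}{\beta}.
\end{equation}
We do not assume this.

The pseudocode in both papers writes the test on a shift as $H+\lambda I\succ0$, and the accompanying text explains that it means that CG detected no negative curvature. We follow the text. The literal test is treated in Remark \ref{literal}.

\section{Worst-case complexity}\label{sec3}

We use the following assumptions, in which $\Delta,\kappa,L>0$ and $\psi>1$.

\medskip
\noindent\textbf{(A1)}\quad $f(x_0)-\inf f\le\Delta$.

\smallskip
\noindent\textbf{(A2)}\quad $f\in C^2(\R^n)$, $\|\nabla^2f\|\le\kappa$ everywhere, and $\nabla^2f$ is $L$-Lipschitz continuous.

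\smallskip
\noindent\textbf{(A3)}\quad $\lambda_0\le1\le\lambda_m$, and $\lambda_{i+1}\le\psi\lambda_i$ for all $i$.

\medskip
\noindent The grids of \cite{DO} and \cite{Pei} satisfy (A3) with $\psi=10$ and $\psi=\sqrt{10}$, respectively.

\subsection{Preliminary results}

Let the columns of $V_j$ be an orthonormal basis of $\mathcal K_j={\rm span}\{g,Hg,\dots,H^{j-1}g\}$, and put $J_j=V_j^THV_j$. Consider CG with shift $\lambda$ and without the test \eqref{stop}. We say that its $j$th iterate $u_j(\lambda)$ \emph{exists} if the first $j$ search directions have positive curvature. The following facts are standard \cite{LS,Steihaug}.

\begin{lemma}\label{cg}
Let $j\ge1$ and $\dim\mathcal K_j=j$.
\begin{enumerate}
\item[(i)] The iterate $u_j(\lambda)$ exists if and only if $J_j+\lambda I\succ0$. It then equals $-V_j(J_j+\lambda I)^{-1}V_j^Tg$, the unique $u\in\mathcal K_j$ whose residual $g+(H+\lambda I)u$ is orthogonal to $\mathcal K_j$.
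\item[(ii)] Along the existing iterates, $\|u\|$ increases and $g^Tu+\frac12u^T(H+\lambda I)u$ decreases.
\item[(iii)] Suppose that $\mathcal K_n=\R^n$. Let $p_0,\dots,p_{n-1}$ be the orthonormal polynomials for $\langle P,Q\rangle=g^TP(H)Q(H)g/\|g\|^2$. For $j<n$, the zeros of $p_j$ are the eigenvalues of $J_j$. If $u_j(\lambda)$ exists, its residual has norm $\|g\|/|p_j(-\lambda)|$.
\end{enumerate}
\end{lemma}

We also need two classical inequalities \cite{Rivlin}. Let $T_d$ be the Chebyshev polynomial of degree $d$, and let $\deg Q\le d$. Then
\begin{equation}\label{classical}
\|Q'\|_{[-1,1]}\le d^2\|Q\|_{[-1,1]},\qquad |Q(z)|\le T_d(z)\|Q\|_{[-1,1]}\quad(z\ge1).
\end{equation}
Moreover, $T_d(z)\ge z^d$ for $z\ge1$.

\subsection{A two-cycle of truncated conjugate gradients}

The next lemma is the core of the construction. Almost all of the gradient lies along a zero eigenvalue. The step reproduces the components along the positive eigenvalues exactly, up to sign. The $d$th CG residual is smaller than every other residual up to index $2d$, although the component along the negative eigenvalue is exponentially small in $d$.

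\begin{lemma}\label{cycle}
There is an absolute constant $c_0\in(0,\frac14]$ with the following property. Let $d\ge1$, $n=2d+1$, $\theta\in(0,\frac1{10}]$, $\alpha\in(0,\frac12]$ and $\lambda=c_0d^{-5}\alpha$. Then there are a matrix $H={\rm diag}(h_1,\dots,h_n)$ with distinct diagonal entries and a vector $\hat g$ with positive entries and any prescribed positive norm such that, for $g=\hat g$:
\begin{enumerate}
\item[(i)] $h_1=0$, $h_n=-\frac14$, $\lambda\le h_i\le\frac14$ for $1<i<n$, and $\hat g_1\ge\frac12\|\hat g\|$.
\item[(ii)] The zeros of $p_d$ are positive, $|p_d(-\lambda)|=1/\theta$, and $|p_j(-\lambda)|<1/\theta$ for all other $j\le2d$.
\item[(iii)] The iterate $\hat u=u_d(\lambda)$ satisfies
\[
\hat u_1\le-\frac{\|\hat g\|}{2\lambda},\qquad
\hat g_i+h_i\hat u_i=\pm\hat g_i\quad(1<i<n),\qquad
\hat g_n\le\hat g_n+h_n\hat u_n\le\theta\alpha^d\|\hat g\| .
\]
\end{enumerate}
\end{lemma}

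\begin{proof}
Let $\sigma>0$ be a sufficiently small absolute constant. All constants implied by $O(\cdot)$ in this proof are absolute and independent of $\sigma$. Put
\[
c_0=\frac{\sigma^2}{12},\qquad \tau=\frac\sigma d,\qquad \delta=\frac{\sigma^2}{d^3},\qquad \varphi=\frac\pi{2d}.
\]
A further parameter $\mu\in(0,\frac1{100}]$ is fixed in Step 3, and all estimates are uniform in it.

\emph{Step 1: the eigenvalues.} Define
\[
a=\frac{2d\lambda}{(1-\mu)\,\delta\sin\varphi},\qquad
M(h)=1+\frac2\delta\,T_d\Big(\cos\varphi-\frac ha\Big).
\]
Then $M(0)=1$ and $M'(0)=-(1-\mu)/\lambda$. Since $1/d\le\sin\varphi\le\pi/(2d)$,
\begin{equation}\label{asize}
d^2\lambda/\delta\le a\le3d^2\lambda/\delta=\alpha/4 .
\end{equation}
Let $\mathcal I=[-a(1-\cos\varphi),\,a(1+\cos\varphi)]$, the interval on which the argument of $T_d$ lies in $[-1,1]$. From $1-\cos\varphi\ge d^{-2}$ and \eqref{asize} we get $[-3\lambda,3\lambda]\subset\mathcal I\subset[-\frac18,\frac14]$. Set $\Gamma=M(-\frac14)$. By \eqref{classical} and \eqref{asize},
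\begin{equation}\label{markov}
\Gamma\ge\frac2\delta\,\alpha^{-d},\qquad
\|Q'\|_{\mathcal I}\le\frac\delta\lambda\|Q\|_{\mathcal I},\qquad
|Q(-\tfrac14)|\le\delta\Gamma\|Q\|_{\mathcal I}\qquad(\deg Q\le d).
\end{equation}
Applying the middle inequality twice to $M-1$ gives $\|M''\|_{\mathcal I}\le2\delta/\lambda^2$. Hence
\begin{equation}\label{taylor}
M(h)=1-(1-\mu)h/\lambda+O(\delta)\qquad(|h|\le3\lambda).
\end{equation}

The interval $\mathcal I$ consists of $d$ intervals of monotonicity of $M$. The $i$th one from the left contains in its interior exactly one root $h_i^+$ of $M=1$ and one root $h_i^-$ of $M=-1$. The smallest of these $2d$ nodes is $h_1^+=0$. The next is $h_1^-$, and \eqref{taylor} gives
\begin{equation}\label{first}
(1-\mu)h_1^-/\lambda=2+O(\delta).
\end{equation}
Thus all nonzero nodes lie in $[\lambda,\frac14]$. The eigenvalues of $H$ are the $2d$ nodes and $-\frac14$.

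The Lagrange polynomials of the two families of nodes are
\[
\ell_i^\pm(h)=\frac{M(h)\mp1}{(h-h_i^\pm)M'(h_i^\pm)} .
\]
On $[-1,1]$ we have $d(1-T_d^2)^{1/2}\le|T_d'|\le d^2$, and $|T_d|\le\delta$ at the points corresponding to the nodes. The mean value theorem therefore gives
\begin{equation}\label{lagrange}
\|\ell_i^\pm\|_{\mathcal I}\le2d .
\end{equation}

\emph{Step 2: the weights.} The polynomial
\[
R(h)=M(h)+\lambda\,\frac{M(h)-1}{h}
\]
has degree $d$ and satisfies
\begin{gather*}
R(-\lambda)=1,\qquad R(0)=\mu,\qquad R(h_i^+)=1\quad(i\ge2),\\
R(h_i^-)=-1-2\lambda/h_i^-\in[-3,-1],\qquad 0<R(-\tfrac14)\le\Gamma .
\end{gather*}
It changes sign between $h_i^+$ and $h_i^-$ for each $i$, so its $d$ zeros are positive.

We choose weights on the eigenvalues that make $R$ an orthogonal polynomial. Put
\[
w(-\tfrac14)=\tau^{-2}\Gamma^{-4},\qquad w(0)=\frac{1+\tau}\mu,\qquad w(h_i^+)=\tau\quad(i\ge2),
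\]
and, with $v=w(-\frac14)R(-\frac14)$,
\begin{equation}\label{wminus}
w(h_i^-)=\frac{\tau+\ell_i^-(0)+v\,\ell_i^-(-\frac14)}{|R(h_i^-)|}.
\end{equation}
If $\deg Q<d$, the sum of $wRQ$ over all eigenvalues equals
\[
\tau\sum_i\big[Q(h_i^+)-Q(h_i^-)\big]
+\Big[Q(0)-\sum_i\ell_i^-(0)Q(h_i^-)\Big]
+v\Big[Q(-\tfrac14)-\sum_i\ell_i^-(-\tfrac14)Q(h_i^-)\Big].
\]
The last two terms vanish by Lagrange interpolation. The polynomials $M-1$ and $M+1$ differ only in their constant coefficients, so by Newton's identities their roots have equal power sums of every order below $d$. Hence the first term vanishes too, and
\begin{equation}\label{orth}
\sum_hw(h)R(h)Q(h)=0\qquad(\deg Q<d).
\end{equation}

We next check that the weights are positive. By \eqref{markov} we have $\tau\Gamma\ge1/\sigma$. From \eqref{markov}, \eqref{first} and \eqref{lagrange},
\[
\ell_i^-(0)=\ell_i^-(h_1^-)+O(d\delta),\qquad
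|v\,\ell_i^-(-\tfrac14)|\le\frac{2d\delta}{(\tau\Gamma)^2}=O(d\delta).
\]
Since $d\delta\le\sigma\tau$, the numerator in \eqref{wminus} is $1+O(\sigma)$ for $i=1$ and $\tau(1+O(\sigma))$ for $i\ge2$. Also $|R(h_1^-)|=2-\mu+O(\sigma)$ by \eqref{first}. Consequently
\begin{equation}\label{wsize}
w(h_i^\pm)\ge\frac\tau6\quad\text{for all }i,\qquad w(h_1^-)=\frac1{2-\mu}+O(\sigma),
\end{equation}
and the weights other than $w(0)$ sum to at most $1$.

\emph{Step 3: the gradient and the step.} Write $\|Q\|_w^2=\sum_hw(h)Q(h)^2$. The contributions of $0$ and $h_1^-$ to $\|R\|_w^2$ are $\mu+O(\sigma)$ and $2-\mu+O(\sigma)$. The other nodes contribute $O(d\tau)=O(\sigma)$, and $-\frac14$ contributes at most $(\tau\Gamma)^{-2}\le\sigma^2$. Thus
\begin{equation}\label{norms}
\|R\|_w^2=2+O(\sigma),\qquad w(0)\le\|1\|_w^2\le w(0)+1 .
\end{equation}
The ratio $\|R\|_w/\|1\|_w$ is continuous in $\mu$. By \eqref{norms}, it tends to zero with $\mu$ and exceeds $\frac1{10}$ at $\mu=\frac1{100}$. We fix $\mu$ so that it equals $\theta$.

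Let the entry of $\hat g/\|\hat g\|$ at the eigenvalue $h$ be $w(h)^{1/2}/\|1\|_w$. Since $w(0)\ge100$, we have $\hat g_1\ge0.99\|\hat g\|$, and (i) holds. By \eqref{orth}, $p_d=\pm R/\theta$. This proves the assertions about $p_d$ in (ii).

Put $P(h)=(M(h)-1)/h$. The vector $P(H)\hat g$ lies in $\mathcal K_d$, and its residual for the shift $\lambda$ is $R(H)\hat g$. By \eqref{orth} and Lemma \ref{cg}, it equals $\hat u$. Hence
\[
\hat g+H\hat u=M(H)\hat g,\qquad \hat u_1=-(1-\mu)\hat g_1/\lambda .
\]
Part (iii) follows, because $M=\pm1$ at the nodes, $\Gamma\ge1$, and
\[
\frac{\Gamma\hat g_n}{\|\hat g\|}=\frac{\theta}{\tau\Gamma\|R\|_w}\le\frac{\theta\delta\alpha^d}{2\tau}\le\theta\alpha^d .
\]

\emph{Step 4: the other residuals.} We claim that
\begin{equation}\label{plateau}
\|Q\|_w^2>\tfrac12\|R\|_w^2\qquad\text{whenever }\deg Q\le2d\text{ and }Q(-\lambda)=1 .
\end{equation}
Suppose that some such $Q$ violates this. Then $\|Q\|_w^2\le1+O(\sigma)$, and the sizes of the weights give
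\begin{gather*}
|Q(0)|\le\tfrac1{10}+O(\sigma),\qquad |Q(h_1^-)|\le\sqrt2+O(\sigma),\\
Q(h_i^\pm)=O(\tau^{-1/2}),\qquad Q(-\tfrac14)=O(\tau\Gamma^2).
\end{gather*}
Let $A$ and $B$, of degree less than $d$, interpolate $Q$ at the nodes $h_i^+$ and $h_i^-$, respectively. There is a constant $E$ with
\begin{equation}\label{decomp}
Q-A\,\frac{1+M}2-B\,\frac{1-M}2=E\,(M^2-1),
\end{equation}
since the left side has degree at most $2d$ and vanishes at all $2d$ nodes. By \eqref{lagrange}, both $\delta\|A\|_{\mathcal I}$ and $\delta\|B\|_{\mathcal I}$ are $O(\delta d^2\tau^{-1/2})=O(\sigma)$. Therefore \eqref{markov} and \eqref{first} give
\[
A(-\lambda)=Q(0)+O(\sigma),\qquad B(-\lambda)=Q(h_1^-)+O(\sigma),\qquad
|A(-\tfrac14)|+|B(-\tfrac14)|=O(\sigma\Gamma).
\]
Evaluating \eqref{decomp} at $-\frac14$ shows that $E=O(\sigma)$. Now evaluate it at $-\lambda$, where $M=2-\mu+O(\delta)$ by \eqref{taylor}. We obtain
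\[
1\le\tfrac32\cdot\tfrac1{10}+\tfrac12\sqrt2+O(\sigma)\le0.86+O(\sigma),
\]
which is false for small $\sigma$. This proves \eqref{plateau}.

Finally, let $\Sigma=\sum_{j=0}^{2d}p_j(-\lambda)^2$ and $Q=\Sigma^{-1}\sum_{j=0}^{2d}p_j(-\lambda)p_j$. Then $Q(-\lambda)=1$ and $\|Q\|_w^2=\|1\|_w^2/\Sigma$, so \eqref{plateau} gives $\Sigma<2/\theta^2$. The term $j=d$ of $\Sigma$ equals $1/\theta^2$. Every other term is thus smaller than $1/\theta^2$, which completes (ii).
\end{proof}

When the tolerance is matched to $\theta$, the value $\lambda$ is exactly the boundary between discarded and surviving shifts.

\begin{lemma}\label{survive}
In Lemma \ref{cycle}, suppose that $\theta=\xi\|\hat g\|^\zeta$. Then every positive shift $\lambda'<\lambda$ is discarded, every shift $\lambda'\ge\lambda$ survives, $u(\lambda)=\hat u$, and
\begin{equation}\label{shorter}
\|u(\lambda')\|\le\|\hat u\|\le\|\hat g\|/\lambda\qquad(\lambda'\ge\lambda).
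\end{equation}
If $\lambda$ is one of the shifts and $\beta\lambda^2\ge\|\hat g\|$, then Step 3 of Algorithm 1 chooses $\lambda$.
\end{lemma}

\begin{proof}
The right side of \eqref{stop} is at most $\theta\|\hat g\|$, with equality when $\|u\|\ge\|\hat g\|$. The zero vector never satisfies \eqref{stop}.

Let $\lambda'<\lambda$ and $1\le j\le2d$. If $u_j(\lambda')$ exists, all zeros of $p_j$ exceed $-\lambda'$. Hence $|p_j(-\lambda')|<|p_j(-\lambda)|\le1/\theta$, and \eqref{stop} fails by Lemma \ref{cg}(iii). The iterate $u_n(\lambda')$ does not exist, because $H+\lambda'I$ is indefinite. So $\lambda'$ is discarded.

Let $\lambda\le\lambda'\le\frac12$. Since $0\prec J_d\preceq\frac14I$, the first $d$ iterates exist and
\[
\|\hat g\|\le\|u_d(\lambda')\|\le\|\hat u\|\le\|\hat g\|/\lambda .
\]
Also $|p_d(-\lambda')|\ge1/\theta$, so CG stops at index $d$ at the latest. Lemma \ref{cg}(ii) gives \eqref{shorter}. For $\lambda'=\lambda$, Lemma \ref{cycle}(ii) excludes an earlier stop.

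If $\lambda'>\frac12$, then $H+\lambda'I\succeq\frac14I$. The shift survives, and $\|u(\lambda')\|\le4\|\hat g\|\le\|\hat g\|/(2\lambda)\le\|\hat u\|$.

The last assertion follows from $\beta\lambda'-\|u(\lambda')\|>\beta\lambda-\|\hat u\|\ge0$ for $\lambda'>\lambda$.
\end{proof}

\subsection{Lower bounds}

We now realize the cycle by a smooth objective. Fix a compactly supported $\chi\in C^\infty(\R)$ with $\chi(z)=z$ on $[-1,1]$, and put
\[
\omega(z)=\tfrac18(9\cos\pi z-\cos3\pi z).
\]
At every integer $k$ we have $\omega(k)=(-1)^k$ and $\omega'(k)=\omega''(k)=0$. Define
\begin{equation}\label{window}
K=\max\Big\{\frac2{\beta_0},\frac{16}{1-\eta_2}\Big\},\qquad
\lambda_*=\frac{c_0}{2+\xi}\,d^{-5}\epsilon^{(1-\zeta)/(d+2)} .
\end{equation}
The next theorem shows that the algorithm can be held at any shift between $\sqrt{K\epsilon}$ and $\lambda_*$. It makes no assumption on the number or position of the other shifts.

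\begin{theorem}\label{main}
There are absolute constants $\Delta,\kappa,L$ for which the following holds. Let $d\ge1$, $0<\epsilon<1$ and $\xi(2\epsilon)^\zeta\le\frac1{10}$. Suppose that one of the shifts, $\lambda$, lies in $[\sqrt{K\epsilon},\lambda_*]$. Then there are $f\in C^\infty(\R^{2d+1})$ and $x_0$ satisfying {\rm(A1)} and {\rm(A2)} for which
\[
N(\epsilon)>\frac{\lambda}{4\epsilon^2}.
\]
\end{theorem}

\begin{proof}
Apply Lemma \ref{cycle} with $\|\hat g\|=2\epsilon$, $\theta=\xi(2\epsilon)^\zeta$ and $\alpha=d^5\lambda/c_0$. By \eqref{window}, $\alpha\le\frac12$ and $\xi\alpha^{d+2}\le(2\epsilon)^{1-\zeta}$. Put
\[
s=-\hat u_1,\qquad b=\hat g_n+\tfrac12h_n\hat u_n .
\]
Lemmas \ref{cycle} and \ref{survive}, together with $\lambda\le\alpha/4$ and $\lambda^2\ge K\epsilon$, give
\begin{equation}\label{ssize}
\frac{2\epsilon}\alpha\le s\le\frac{2\epsilon}\lambda\le\frac12,\qquad s^2\le\frac{4\epsilon}K\le\frac{4\hat g_1}K .
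\end{equation}
In particular, $\theta\alpha^d\|\hat g\|=\xi(2\epsilon)^{1+\zeta}\alpha^d\le(2\epsilon/\alpha)^2\le s^2$. Lemma \ref{cycle}(iii) now yields
\begin{equation}\label{bsize}
0<b\le s^2,\qquad -4s^2\le\hat u_n\le0 .
\end{equation}

Define the objective and the starting point by
\begin{gather*}
f(y)=\chi(\hat g_1y_1)+\frac12\sum_{i=2}^nh_i\,\chi(y_i)^2+bs\,\chi\Big(\frac{y_n}s\Big)\,\omega\Big(\frac{y_1}s\Big),\\
x_0=\Big(0,\ \frac{\hat g_2}{h_2},\ \dots,\ \frac{\hat g_{n-1}}{h_{n-1}},\ -\frac{\hat u_n}2\Big)^T .
\end{gather*}
Without its last term, $f$ is separable, and the second and third derivatives of its summands are bounded by absolute constants. The last term depends on two variables, and its derivatives of order $r\le3$ are $O(bs^{1-r})=O(1)$ by \eqref{bsize}. Thus (A2) holds with absolute constants. The summands with $1<i<n$ are nonnegative, and their total at $x_0$ is at most $\|\hat g\|^2/(2\lambda)\le1$. The three remaining terms are bounded by an absolute constant. This gives (A1).

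Let $S$ be the diagonal matrix with $S_{11}=1$, $S_{nn}=-1$, and $S_{ii}$ equal to the sign in Lemma \ref{cycle}(iii) for $1<i<n$. With $e_1$ the first coordinate vector, set
\[
z_k=S^kx_0-ks\,e_1\qquad\text{for integers }0\le k\le\frac1{\hat g_1s}.
\]
By \eqref{ssize} and \eqref{bsize}, every argument of $\chi$ in the formula for $f$ lies in $[-1,1]$ at these points. The properties of $\omega$ then give
\begin{equation}\label{orbit}
\nabla f(z_k)=S^k\hat g,\quad \nabla^2f(z_k)=H,\quad z_{k+1}-z_k=S^k\hat u,\quad f(z_k)-f(z_{k+1})=\hat g_1s,
\end{equation}
whenever the indices are in the stated range. For instance, the last entry of $\nabla f(z_k)$ is $(-1)^k(-\frac12h_n\hat u_n+b)=(-1)^k\hat g_n$.

We show by induction that $x_k=z_k$ and $\beta\ge\beta_0$ throughout this range. Suppose that this holds for $k$, and that $k+1$ is in the range. The matrix $S$ is orthogonal and commutes with $H$. Replacing $\hat g$ by $S^k\hat g$ therefore multiplies all CG vectors by $S^k$ and changes none of the tests. Since $\beta\lambda^2\ge2\epsilon$, Lemma \ref{survive} shows that the trial step is $S^k\hat u$. For $1<i<n$ we have $\hat u_i(\hat g_i+\frac12h_i\hat u_i)=0$, so
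\[
\Delta q(S^k\hat u)=\hat g_1s-b\hat u_n\in\big[\hat g_1s,\ \hat g_1s+4s^4\big].
\]
By \eqref{ssize}, $4s^4\le8\hat g_1s/K$. With \eqref{orbit} this gives $\rho\ge1-8/K>\eta_2$. The step is accepted and $\beta$ does not decrease, which completes the induction.

Hence $\|g_k\|=2\epsilon$ for all $k\le1/(\hat g_1s)$. The theorem follows from $\hat g_1s\le4\epsilon^2/\lambda$.
\end{proof}

In this example $\beta\lambda/\|u(\lambda)\|\ge\beta_0\lambda^2/(2\epsilon)$. So no fixed $t$ satisfies \eqref{coupling} as $\lambda^2/\epsilon\to\infty$. Taking $\lambda$ close to $\lambda_*$ gives the bound announced in the introduction.

\begin{theorem}\label{lower}
Let {\rm(A3)} hold. There is $\epsilon_0>0$, depending only on $\xi,\zeta,\psi,\beta_0,\eta_2$, with the following property. For $\epsilon\le\epsilon_0$ and $1\le d\le\lceil\log(1/\epsilon)\rceil$, some problem in $2d+1$ variables satisfies {\rm(A1)} and {\rm(A2)} with absolute constants and has
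\[
N(\epsilon)\ge\frac{c_0}{4\psi(2+\xi)}\;d^{-5}\,\epsilon^{-2+(1-\zeta)/(d+2)} .
\]
In particular, the worst case is $\Omega(\epsilon^{-2})$ in three variables if $\zeta=1$. For every $\zeta\in(0,1]$ it is $\Omega(\epsilon^{-2}/\log^5(1/\epsilon))$ in $O(\log(1/\epsilon))$ variables.
\end{theorem}

\begin{proof}
The claimed bound is $\lambda_*/(4\psi\epsilon^2)$. Since $(1-\zeta)/(d+2)\le\frac13$, we may choose $\epsilon_0$ so that $\lambda_*/\psi\ge\sqrt{K\epsilon}$ and $\xi(2\epsilon)^\zeta\le\frac1{10}$ for all $\epsilon$ and $d$ considered.

If $\lambda_0\le\lambda_*$, then (A3) provides a shift in $[\lambda_*/\psi,\lambda_*]$, and Theorem \ref{main} applies. Otherwise take $f(y)=\chi(2\epsilon y_1)$ and $x_0=0$. While $2\epsilon|y_1|\le1$, the gradient has norm $2\epsilon$, the Hessian vanishes, and every trial step has length at most $2\epsilon/\lambda_0$. Hence $N(\epsilon)>\lambda_0/(4\epsilon^2)>\lambda_*/(4\epsilon^2)$.

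The two special cases are $d=1$ and $d=\lceil\log(1/\epsilon)\rceil$. In the latter, $\epsilon^{1/(d+2)}\ge e^{-1}$.
\end{proof}

\begin{remark}\label{literal}
If only shifts with $H+\lambda I\succ0$ are admitted, a much simpler example suffices. Take $f(y)=\chi(2\epsilon y_1)-\frac18\chi(y_2)^2$ and $x_0=0$. The iterates stay on the first axis and all admitted shifts exceed $\frac14$. Steps have length at most $8\epsilon$ while $2\epsilon|y_1|\le1$, so $N(\epsilon)>\epsilon^{-2}/16$.
\end{remark}

\subsection{Upper bounds}

It remains to show that the exponent cannot exceed $2$. Some care is needed, because without \eqref{coupling} a single rejection in Step 4 can make $\beta$ very small.

\begin{theorem}\label{upper}
Let {\rm(A1)--(A3)} hold and let $0<\epsilon<1$. There is a constant $C$, depending only on $\Delta,\kappa,L,\psi,\beta_0,\eta_1,\gamma_1,\gamma_2$, such that if $\lambda_m\ge C\epsilon^{-1/2}$, then Algorithm 1 is well defined and stops after at most $C\epsilon^{-2}$ evaluations of $f$.
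\end{theorem}

\begin{proof}
Below, $c_i$ and $C_i$ with $i\ge1$ are positive constants with the same dependence as $C$. Consider an iteration with gradient $g$. Since $f$ decreases along the iterates, $\epsilon<\|g\|\le G:=\sqrt{2\kappa\Delta}$. For a surviving shift, comparison with the first CG iterate through Lemma \ref{cg}(ii) gives
\begin{equation}\label{cauchy}
\Delta q(u(\lambda))\ge\frac{\|g\|^2}{2(\kappa+\lambda)}+\frac\lambda2\|u(\lambda)\|^2,\qquad
\|u(\lambda)\|\ge\frac{\|g\|}{\kappa+\lambda}.
\end{equation}
Thus $1-\rho\le L\|u(\lambda)\|/(3\lambda)$, and every rejected step satisfies
\begin{equation}\label{reject}
\|u(\lambda)\|/\lambda>\bar\beta:=3(1-\eta_1)/L .
\end{equation}

Every shift $\lambda\ge2\kappa$ survives and has $\|u(\lambda)\|\le2\|g\|/\lambda$. For the current $\beta$, let $\lambda^\sharp$ be the smallest shift that is at least
\begin{equation}\label{threshold}
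\max\Big\{1,\ 2\kappa,\ \big(2\|g\|/\min\{\gamma_1\beta,\bar\beta\}\big)^{1/2}\Big\}.
\end{equation}
Assume for now that it exists. Then, using (A3),
\begin{equation}\label{sharp}
\lambda^\sharp\le C_1\big(1+\sqrt{\|g\|/\beta}\big),\qquad
\|u(\lambda)\|/\lambda\le\min\{\gamma_1\beta,\bar\beta\}\quad(\lambda\ge\lambda^\sharp).
\end{equation}
The minimum in Step 3 is at most $\beta\lambda^\sharp$, so the shift chosen there is at most $\lambda^\sharp/(1-\gamma_1)$. A rejected shift is smaller than $\lambda^\sharp$, and Step 4 replaces it by a shift not exceeding $\lambda^\sharp$. By \eqref{cauchy} and \eqref{sharp}, the new value of $\beta$ is at least
\begin{equation}\label{newbeta}
\frac{\|g\|}{\lambda^\sharp(\kappa+\lambda^\sharp)}\ge c_1\min\{\|g\|,\beta\}.
\end{equation}

We claim that a rejection requires $\beta\ge c_2\|g\|$. This is clear if $\beta>\bar\beta/2$, since $\|g\|\le G$. Let $\beta\le\bar\beta/2$. A step chosen in Step 4 has $\|u(\lambda)\|/\lambda=\beta$ and is accepted, so the rejected step was chosen in Step 3. By \eqref{reject} and \eqref{sharp},
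\[
\tfrac12\|u(\lambda)\|\le\big|\beta\lambda-\|u(\lambda)\|\big|\le\beta\lambda^\sharp\le C_1\big(\beta+\sqrt{\beta\|g\|}\big).
\]
On the other hand, $\|u(\lambda)\|\ge\|g\|/(\kappa+1)$ if $\lambda\le1$, and $\|u(\lambda)\|>\bar\beta\ge\bar\beta\|g\|/G$ if $\lambda>1$. Dividing by $\|g\|$ proves the claim.

The claim and \eqref{newbeta} show that the inequality $\beta\ge c_3\epsilon$ is preserved, where $c_3=\min\{\beta_0,c_1,c_1c_2\}$. As long as it holds, \eqref{threshold} is at most $C\epsilon^{-1/2}$, so $\lambda^\sharp$ exists. By induction both statements hold throughout, and the algorithm is well defined.

Every accepted shift is therefore at most $C_2\sqrt{\|g\|/\epsilon}$. By \eqref{cauchy}, every accepted step decreases $f$ by at least $c_4\|g\|^{3/2}\epsilon^{1/2}\ge c_4\epsilon^2$. Hence $N(\epsilon)\le\Delta/(c_4\epsilon^2)$. After $U$ rejections we have $c_3\epsilon\le\beta\le\beta_0\gamma_2^{N(\epsilon)}\gamma_1^U$, so $U\le C_3\epsilon^{-2}$ as well.
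\end{proof}

Our last observation shows that the loss is due to the failure of \eqref{coupling}, and that the residual allowed by \eqref{stop} is harmless in itself. Its hypothesis is what \eqref{coupling} provides when $\beta$ is bounded above and away from zero.

\begin{proposition}\label{conditional}
Let {\rm(A1)} and {\rm(A2)} hold. Suppose that, for a fixed $t$, every accepted step satisfies $\|u(\lambda)\|/t\le\lambda\le t\|u(\lambda)\|$. Then $N(\epsilon)=O(\epsilon^{-3/2})$ for every $\zeta\in(0,1]$.
\end{proposition}

\begin{proof}
Let $s_k=x_{k+1}-x_k$. By \eqref{cauchy}, $\sum_k\|s_k\|^3\le2t\Delta/\eta_1$. If $\xi\|s_k\|^\zeta\le\frac12$, the residual in \eqref{stop} is at most $\frac12\|g_k\|$. Otherwise it is at most $\xi(2\xi)^{(1-\zeta)/\zeta}\|s_k\|^2$. Taylor's theorem therefore gives $\|g_{k+1}\|\le\frac12\|g_k\|+C\|s_k\|^2$ for a constant $C$. Summing and using H\"older's inequality, we find for every finite $N\le N(\epsilon)$ that
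\[
N\epsilon\le\sum_{k<N}\|g_k\|\le2\sqrt{2\kappa\Delta}+2CN^{1/3}(2t\Delta/\eta_1)^{2/3}.
\]
The bound follows.
\end{proof}

\section{Conclusions}\label{sec4}

We have shown that the worst-case exponent of $\ARC$ is $2$ for every admissible tolerance. For $\zeta=1$ the complexity is $\Theta(\epsilon^{-2})$, and for $\zeta<1$ the two bounds differ by a factor $O(\log^5(1/\epsilon))$. The lower bounds apply to $\SSARC$ and need no constraint curvature. By Lemma \ref{survive}, truncation can create a hard case of its own: all surviving shifts give steps that are far too short, although the gradient is orthogonal to no eigenvector. Adding shifts cannot remove it. The direction of negative curvature that CG computes and then discards is the kind of information that the method of \cite{ROW} uses to reach the optimal order.

The results concern the worst case in exact arithmetic. The objective depends on $\epsilon$, on the tolerance and on one shift, the constant $c_0$ is small, and we expect rounding errors to break the cycle. They are thus compatible with the good numerical performance reported in \cite{DO,Pei}. We have not determined whether a logarithmic factor and a growing dimension are necessary when $\zeta<1$, and our upper bound does not cover nonlinear constraints.

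\end{document}
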